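# A quasi-polynomial approximation scheme for Capacitated Vehicle Routing with arbitrarily many disjoint time windows in doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Capacitated Vehicle Routing Problem with Time Windows in the model with unit demands, an unlimited fleet, and windows that restrict only the order of service. Earlier approximation schemes require the number of windows to be small. For disjoint windows in any metric of fixed doubling dimension, in particular in the Euclidean plane, we remove this requirement. If routes may end at any depot, our deterministic scheme runs in time $(n+m)^{O(1)}2^{\mathrm{polylog}\,q}$ for $n$ customers, $m$ depots, and capacity $q$. It is therefore quasi-polynomial for all values of the parameters. If routes must return to their starting depots, the bound holds when $m$ or $q$ is fixed. The scheme extends to overlapping windows of at most $b$ time slots each, with the exponent multiplied by $b$. Under the Exponential Time Hypothesis, this factor cannot be replaced by $b^{1-\xi}$ for any $\xi>0$, even in the plane with one depot.

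*Keywords:* Capacitated Vehicle Routing Problem, Time Windows, Multiple Depots, Approximation Schemes, Doubling Dimension

## 1. INTRODUCTION

In the Capacitated Vehicle Routing Problem (CVRP) of Dantzig and Ramser (1959), $n$ customers must be served from $m$ depots by routes of least total length, and no route may serve more than $q$ customers. The version with time windows (CVRPTW) also prescribes when each customer may be served.

We work in the model of Khachay and Ogorodnikov (2019a). Demands are unit, the fleet is unlimited, travel takes no time, and each route visits its customers in the order of $p$ disjoint windows. In CVRPTW1 a route may end at any depot, while in CVRPTW2 it must return to the depot it left. For one depot the two settings coincide.

All approximation schemes for this problem that we know of restrict $p$. A geometric dynamic program has to remember how vehicles cross the boundary of a region, and with time windows it apparently has to do so for every window. This leaves open whether a long planning horizon makes the problem hard to approximate. We show that it does not, and that the overlap of the windows does. Let $b$ be the largest number of time slots in a window, so that $b=1$ for disjoint windows.

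(i) For fixed $\varepsilon>0$ and fixed doubling dimension $d$, CVRPTW1 can be approximated within $1+\varepsilon$ in time
$$(n+m)^{O(1)}\,2^{O(b\log^{6d+4}(2q))}, \tag{1}$$
whatever the value of $p$. The same holds for CVRPTW2 if $m$ or $q$ is fixed (Theorem 2).

(ii) For unbounded $b$ and $q$, approximation within some constant factor is NP-hard, even in the plane with one depot. Under the Exponential Time Hypothesis (ETH), the dependence on $b$ in (1) is nearly optimal (Theorem 3).

### 1.1 Related work

Haimovich and Rinnooy Kan (1985) gave the first Polynomial Time Approximation Scheme (PTAS) for the planar CVRP with small capacity. Adamaszek et al. (2010) reached $q\le 2^{\log^{\delta}n}$, where $\delta=\delta(\varepsilon)$. For arbitrary $q$, Das and Mathieu (2015) obtained a Quasi-Polynomial Time Approximation Scheme (QPTAS) in the plane, and Jayaprakash and Salavatipour (2023) obtained one in doubling metrics. Sitters (2025) reduced the planar running time to $n^{O(\log\log n)}$. These results concern one depot and no windows, and we do not improve the running time for that planar case.

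Song et al. (2016) and Song and Huang (2017) extended the Das–Mathieu scheme to a fixed number of disjoint windows. Khachay and Ogorodnikov (2019a) announced two planar schemes for multiple depots. The second is polynomial if $p^3q^4=O(\log n)$ and $(pq)^2\log m=O(\log n)$. For one depot and splittable demands, Khachay and Ogorodnikov (2019b) obtained polynomial time when $p,q\le 2^{\log^{\delta}n}$, again with $\delta=\delta(\varepsilon)$.

We use several known ideas:

- The spatial decomposition follows Arora (1998) and Talwar (2004).
- The reduction to small bounded instances follows Adamaszek et al. (2010), with random rings as in Sitters (2025).
- Replacing capacities by total loads of finitely many route types is due to Sitters (2025).
- We use the linear grouping of Fernandez de la Vega and Lueker (1981) and the shifting of Baker (1994). Jayaprakash and Salavatipour (2023) combined linear grouping with extra tours in order to round loads.

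The main new ingredient is a decomposition of space and time in which idle vehicles absorb the rounding of *times* and are reused along the whole horizon.

Section 2 fixes the notation. Section 3 solves an auxiliary problem without capacities, and Section 4 reduces CVRPTW to it. Section 5 proves the lower bound, and Section 6 discusses what remains open.

## 2. PROBLEM STATEMENT

An instance consists of a set $X$ of $n$ customers, a set $Y$ of $m$ depots, a metric $w$ on $X\cup Y$ (points may coincide), a capacity $q$, and *slots* $1,\dots,p$. Each customer $x$ has a *window* $T(x)$, a nonempty set of at most $b$ consecutive slots.

A route $y,x_1,\dots,x_l,y'$ with $y,y'\in Y$ is *feasible* if $l\le q$ and there are slots $t_1\le\dots\le t_l$ with $t_j\in T(x_j)$. CVRPTW2 also requires $y=y'$. We seek feasible routes that serve every customer once and have minimum total length, denoted OPT. We use the following conventions.

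(i) Serving customers as early as possible uses only slots at which some window opens. We may therefore assume $p\le n$, in subinstances as well. Likewise, windows given as real intervals fit the model, with their distinct opening times as slots.

(ii) Let $r(x)=\min_{y\in Y}w(x,y)$. Customers with $r(x)=0$ are served at no cost and removed. Put $D(x,x')=r(x)+r(x')$ in CVRPTW1 and $D(x,x')=\min_{y\in Y}(w(y,x)+w(x',y))$ in CVRPTW2. With the best choice of depots, a route costs $D(x_1,x_l)$ plus its *inner length* $\sum_j w(x_j,x_{j+1})$. The function $D$ is 1-Lipschitz in each argument.

(iii) The metric has doubling dimension at most $d\ge1$: every ball is covered by $2^d$ balls of half its radius. Hence, for $0<\xi\le1$, a set of diameter at most $s$ whose pairwise distances exceed $\xi s$ has at most $(4/\xi)^d$ points. A *$\rho$-net* is a maximal subset whose pairwise distances exceed $\rho$.

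(iv) Logarithms are binary, and arithmetic on distances takes unit time.

Given a set $Q$ and $s>0$, fix an ordered $(s/8)$-net of $Q$. For $\rho\in[s/8,s/4]$, assign each point to the first net point within distance $\rho$. We call the result an *$s$-partition* of $Q$. There are at most $|Q|^2+1$ of them, and their parts have diameter at most $s/2$. If $Q$ has diameter at most $s$, there are at most $32^d$ parts. Put $C=16^{d+1}$.

**Lemma 1.** For uniformly random $\rho$, points $x,y\in Q$ are separated with probability at most $Cw(x,y)/s$.

*Proof.* If they are separated, some net point is within distance $\rho$ of exactly one of them. At most $2\cdot16^d$ net points lie within $s/4$ of $x$ or $y$. For each, this event has probability at most $8w(x,y)/s$. ∎

## 3. SCHEME FOR UNCAPACITATED FLEETS

We first consider the *Fleet Problem*. The set $X$ has diameter at most $\lambda>0$. The $p\le n$ slots are divided into *blocks* of at most $\beta$ consecutive slots, and each customer belongs to one block. There are $c$ *colors*. Color $h$ has terminals $a_h,a'_h\in X$, integers $1\le k_h\le n$ and $n_h\ge0$, and, for each customer $x$, a possibly empty subset $T_h(x)$ of the block of $x$.

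A *path* of color $h$ is a sequence $a_h,x_1,\dots,x_l,a'_h$, with $l\ge0$, that admits nondecreasing slots $t_j\in T_h(x_j)$. It serves $x_1,\dots,x_l$. A *fleet* is a family of paths that serves each customer once, in which color $h$ has at least $k_h$ paths and serves exactly $n_h$ customers. Put $k=\sum_hk_h$. The *price* of a fleet is its length plus $\lambda$ for each path in excess of $k$.

The scheme rests on three points.

(i) Suppose that $N$ vehicles enter and leave a region. Their entry and exit times can be rounded to $O(1/\eta)$ values if $\lfloor\eta N\rfloor$ idle vehicles wait at each point of a net of the region.

(ii) The subregions may be entered far more than $N$ times, which would require too many idle vehicles. We therefore cut time into phases. Each phase either has few crossings between subregions or is a single block, where no rounding is needed.

(iii) The same idle vehicles serve all phases, and the cuts in time are paid for by the distance travelled between them.

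### 3.1 Regular flows

Fix $0<\zeta\le1$ and put
$$H=\lceil\log(4n/\zeta)\rceil,\qquad \kappa=\frac1{2CH},\qquad \delta=\frac{\zeta}{180CH^2},$$
$$P=\lceil(4/\delta)^d\rceil+2c,\qquad \eta=\frac{\delta}{6cHP},\qquad K=\lceil2/\eta\rceil+\beta+4.$$
For $0\le i\le H$, put
$$s_i=\lambda2^{-i},\qquad \gamma_i=\zeta\,\frac{H-i}{H},\qquad \theta_i=\eta P\sum_{j=0}^{H-i}\Big(1+\frac1H\Big)^j.$$
Then $\theta_i\le6H\eta P=\delta/c$.

Identify slot $t$ with the real interval $[t-1,t]$. An *event* is a pair $(u,\tau)\in X\times[0,p]$, and its *port* is $(u,\lceil\tau\rceil)$. A set of ports is *small* if it involves at most $P$ points and at most $K$ times. An *arc* of color $h$ is one of the following:

- a *move* $(u,\tau)\to(v,\tau)$, of length $w(u,v)$;
- a *wait* $(u,\tau)\to(u,\tau')$ with $\tau<\tau'$, of length zero;
- a *service* $(x,\tau)\to(x,\tau')$ with $t-1\le\tau<\tau'\le t$ for some $t\in T_h(x)$, of length zero.

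Moves and waits are *idle*, and waits may be subdivided freely. A *flow* $F$ is a finite multiset of arcs, and $w(F)$ is its length. Its *boundary* $\partial F$ gives, for each color and event, the number of entering arcs minus the number of leaving arcs. A *walk* is a nonempty sequence of consecutive arcs of one color. Since services take positive time, every closed walk is idle.

The set $X$ is the *cell* of level 0. For $i<H$, the parts of all $s_i$-partitions of a cell of level $i$ are cells of level $i+1$. A cell $Q$ of level $i$ has diameter at most $s_i$. We fix a $\delta s_i$-net of $Q$, call its at most $P$ points *stations*, and distinguish one station $z_Q$.

A *box* $B=(Q,I)$ consists of a cell and a nonempty run $I$ of consecutive blocks. Its level is that of $Q$. Its *span* $[\tau^-,\tau^+]$ is the time interval covered by $I$. Its $|B|$ customers are those in $Q$ whose blocks lie in $I$.

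A box of level $i<H$ can be *split* in time, by dividing $I$ into two runs, or in space, by an $s_i$-partition of $Q$. A *flow for $B$* lies in $Q\times[\tau^-,\tau^+]$ and has one service for each customer of $B$ and no other services.

A flow $G$ for $B$ is *regular* if

- the ports of the events in the support of $\partial G$ form a small set, and
- when $B$ has level less than $H$, there is a split of $B$ such that $G$ contains arc-disjoint regular flows for all its parts.

Finally, let $Z_B$ be the boundary of $c$ waits $(z_Q,\tau^-)\to(z_Q,\tau^+)$, one of each color.

### 3.2 Reserve vehicles

**Lemma 2.** Let $B=(Q,I)$ have level $i$, and let $F$ be a flow for $B$ that is a sum of $N$ walks. There are an idle flow $W$ in $Q\times[\tau^-,\tau^+]$ and an integer $0\le e\le\theta_iN$ such that $F+W$ contains a regular flow for $B$, and
$$\partial W=eZ_B,\qquad w(W)\le\gamma_i\,w(F)+40\delta s_iN. \tag{2}$$
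If $I$ is a single block, then $e=0$.

*Proof.* If $N=0$, the box has no customers and the empty flow is regular. Otherwise we use downward induction on $i$. Write $s=s_i$ and $\ell=w(F)$. The flow $W$ consists of all arcs added below.

*Step 1: rounding the ends.* For each of the $2N$ ends $(u,\tau)$ of the walks, let $g$ be a station nearest to $u$. Add two opposite moves between $(u,\tau)$ and $(g,\tau)$ in the color of the walk. Attach one of them to the walk, so that this end becomes $(g,\tau)$. The added moves have zero boundary and total length at most $4\delta sN$.

If $I$ is a single block, call every time in its span a *mark*, and put $e_1=0$. The marks round up to at most $\beta+1$ integers.

Otherwise, let $\nu=\lfloor\eta N\rfloor$. The marks are $\tau^-$, $\tau^+$, and every $(\nu+1)$-th element of the sorted list of the times of the $2N$ ends. There are at most $2/\eta+2$ marks, and at most $\nu$ ends lie strictly between any two consecutive marks.

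For each color and station $g$, add $\nu$ *reserve* walks. Each moves from $z_Q$ to $g$ at time $\tau^-$, waits until $\tau^+$, and moves back. Together they have boundary $e_1Z_B$, where $e_1\le\eta PN$, and length at most $2ce_1s$.

Consider an end $(g,\tau)$ strictly between consecutive marks $\mu<\mu'$. Assign to it a reserve walk of its color at $g$, using distinct reserve walks for distinct ends in $(\mu,\mu')$. A walk that starts at $(g,\tau)$ takes over the wait $[\mu,\tau]$ from the assigned reserve walk. A walk that finishes there takes over the wait $[\tau,\mu']$. This adds no arcs.

In both cases we now have $N$ arc-disjoint walks that contain $F$ and have all their ends at stations and marks. Let $F^\circ$ be their sum. If $i=H$, then $F^\circ$ is regular. In that case take $e=e_1$; the added length is at most $6\delta sN$, as required. From now on, assume $i<H$.

*Step 2: cutting time.* Subdivide the waits at block boundaries and assign each arc to the block of $I$ that contains it. A move on a common boundary goes to the earlier block.

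Divide $I$ into *phases* by repeating the following operation. Take the longest initial run of remaining blocks in which the original flow $F$ has length at most $\kappa sN$, and make it a phase unless it is empty. Then make the next block, if there is one, a phase by itself. Every completed repetition consumes length greater than $\kappa sN$. Thus the number of phases $I_1,\dots,I_J$ satisfies $J\le1+2\ell/(\kappa sN)$, and
$$U:=sNJ\le sN+4CH\ell. \tag{3}$$

Wherever a walk of $F^\circ$ passes from one phase to the next, insert a move to a nearest station and a move back, and cut the walk at that station. This adds length at most $2\delta sN(J-1)$.

Let $F_j$ be the sum of the resulting pieces in phase $j$. It has at most $N$ pieces, and each contains at most four added moves. Hence
$$\sum_jw(F_j)\le\ell+4\delta U. \tag{4}$$
If $I_j$ has several blocks, then also $w(F_j)\le(\kappa+4\delta)sN\le2\kappa sN$.

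*Step 3: cutting space.* By Lemma 1, for each $j$ there is an $s$-partition $\{Q_{ja}\}_a$ of $Q$ in which at most $Cw(F_j)/s$ moves of $F_j$ join different parts. The remaining arcs form flows $F_{ja}$ for the boxes $(Q_{ja},I_j)$. Each $F_{ja}$ is a sum of $N_{ja}$ walks, where
$$\sum_aN_{ja}\le N+Cw(F_j)/s. \tag{5}$$

Apply the induction hypothesis to obtain $W_{ja}$ and $e_{ja}$, and let $e_2=\max_j\sum_ae_{ja}$. If $I_j$ is a single block, all $e_{ja}$ vanish. Otherwise the right side of (5) is at most $(1+1/H)N$. Therefore
$$e:=e_1+e_2\le\eta PN+(1+1/H)\theta_{i+1}N=\theta_iN.$$
Moreover, $e=0$ when $I$ is a single block.

Add all flows $W_{ja}$. In each phase $j$ and each color, also add the following *transfer* arcs:

- for each $a$, add $e_{ja}$ moves from $z_Q$ to $z_{Q_{ja}}$ at the start of the phase, and $e_{ja}$ moves back at its end;
- add $e_2-\sum_ae_{ja}$ waits at $z_Q$ that last for the whole phase.

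The transfers have length at most $2ce_2s$ per phase. Together with $\sum_aW_{ja}$, they have boundary $e_2Z_{(Q,I_j)}$. These boundaries sum to $e_2Z_B$, so $\partial W=eZ_B$.

*Step 4: regularity.* Let $G_j$ consist of $F_j$, the flows $W_{ja}$, and the transfers of phase $j$. Its boundary is supported at stations, at times that are marks or endpoints of the phase. It contains arc-disjoint regular flows for the boxes $(Q_{ja},I_j)$. Hence it is regular for $(Q,I_j)$.

In $G_1+\dots+G_j$, the ends created by the intermediate time cuts cancel. Its boundary is thus supported at stations, at marks or at the end of phase $j$. By induction on $j$, using splits in time, this sum is regular for $(Q,I_1\cup\dots\cup I_j)$. The case $j=J$ gives the required regular flow.

*Step 5: length.* The moves to and from stations cost at most $4\delta U$. The reserve walks and transfers cost at most $2cesJ\le2\delta U$. By (4), (5), and $4C\delta\le1/2$,
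$$s\sum_{j,a}N_{ja}\le\tfrac32U+C\ell.$$
Using $s_{i+1}=s/2$, $\gamma_{i+1}\le1$, and (3), we obtain
$$
\begin{aligned}
w(W)&\le6\delta U+\gamma_{i+1}(\ell+4\delta U)+20\delta\big(\tfrac32U+C\ell\big)\\
&\le(\gamma_{i+1}+20C\delta)\ell+40\delta U\\
&\le(\gamma_{i+1}+180CH\delta)\ell+40\delta sN.
\end{aligned}
$$
Since $180CH\delta=\zeta/H$, this is (2). ∎

### 3.3 Dynamic programming

The algorithm needs only integer times. A *trip* of color $h$ consists of a first port $(u,\tau)$, customers $x_1,\dots,x_l$ with $l\ge0$, and a last port $(v,\tau')$. We require $\tau\le t_1\le\dots\le t_l\le\tau'$ for some $t_j\in T_h(x_j)$. Its length is that of the sequence $u,x_1,\dots,x_l,v$. It is *flat* if $\tau=\tau'$. Every walk defines a trip, of no greater length, between the ports of its ends.

The *signature* of a family of trips records, for each color:

- the number of customers served;
- the number of flat trips between each ordered pair of ports;
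- the number of non-flat trips that start at each port, and the number that finish there.

A *cover* of $B=(Q,I)$ is a family of at most $n$ trips that serves exactly the customers of $B$, once each, and whose ports lie in $Q\times\{0,\dots,p\}$ and form a small set. Covers have $(2n)^{O(cKP^2)}$ possible signatures. For each box and signature, our table stores at most one cover. Boxes are processed by decreasing level and, within a level, by increasing number of blocks.

At level $H$ we store an arbitrary cover for each realizable signature. To find one, pair the starts and finishes of the non-flat trips of each color in sorted order of time. This pairing is valid if any pairing is. The set of slots contained in the time ranges of the trips does not depend on the pairing. It remains to assign customers to admissible colors in the prescribed numbers, which is a bipartite matching problem.

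At the other levels we use two operations.

(a) Replace the first port of a trip by a port whose time is no later, or its last port by one whose time is no earlier. The *charge* is the distance between the two points.

(b) Join two trips of one color when the last port of the first is the first port of the second. The charge is zero.

An operation increases the length by at most its charge. We specify a flat trip by its color and both ports, and a non-flat trip by its color and the port acted on. The signature then determines whether an operation applies, its charge, and the resulting signature. Here we use that a non-flat trip cannot both finish and start at the same port.

For a box $B$, try every split, every choice of stored covers for its parts, and every small set of target ports. Start from the union of the chosen covers. For each target signature, find the cheapest sequence of operations that uses only the ports of these covers and the target ports. For fixed $d$, this is a shortest path problem on $(2n)^{O(cKP^2)}$ signatures. Store the shortest cover obtained for each signature.

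**Lemma 3.** Let $G$ be a regular flow for $B$. After closed walks are deleted, $G$ decomposes into walks with the following properties. No walk starts at an event where a walk of its color finishes. If $G^+$ is the family of non-idle walks, the table holds a cover of $B$ with the signature of $G^+$ and length at most $w(G^+)+2|B|s_H$.

*Proof.* Starting from any decomposition into walks, concatenate walks as long as possible and then delete the closed ones. This gives the first property. Consequently all ends lie in the support of $\partial G$, and the trips of $G^+$ form a cover.

At level $H$, any cover with this signature has at most $|B|$ trips. Its length is therefore at most $2|B|s_H$.

At any other level, let $G_a$ be the regular flows for the parts of the split. Start the concatenation from the walks of the families $G_a^+$ given by induction, treating every other arc as a separate walk. All these other arcs are idle. Each walk of $G^+$ then consists of walks from the $G_a^+$, with idle stretches before, between, and after them.

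An idle stretch never goes back in time and is at least as long as the distance between its ends. Operations (a) and (b) therefore transform the trips of the $G_a^+$ into those of $G^+$. They use only ports of these families, and their total charge is at most $w(G^+)-\sum_aw(G_a^+)$. The same operations apply to the stored covers that have the signatures of the $G_a^+$. Adding the inductive bounds proves the claim. ∎

At the box that contains all customers and all blocks, consider the stored covers in which every trip of color $h$ goes from $(a_h,0)$ to $(a'_h,p)$. Turn each into a fleet by adding empty paths to every color that has fewer than $k_h$. Output a fleet of least price among these. We arrive at the following theorem.

**Theorem 1.** Fix $c$, $d$, and $0<\zeta\le1$. If there is a fleet with exactly $k$ paths and length $L$, the algorithm finds a fleet of price at most $(1+\zeta)L+\zeta\lambda k$. It runs in time $2^{O(\beta\log^{6d+4}(2n))}$.

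*Proof.* Give the services of each path short, disjoint intervals within their slots. The fleet becomes a flow $F$ of $k$ walks, those of color $h$ leading from $(a_h,0)$ to $(a'_h,p)$. Apply Lemma 2 to $F$. For each $h$, add to $F+W$ a further $e$ moves from $a_h$ to $z_X$ at time 0, and $e$ moves from $z_X$ to $a'_h$ at time $p$.

The resulting flow $G$ contains a regular flow, and its own boundary involves at most $2c$ points and two times. Hence $G$ is regular. The decomposition in Lemma 3 has exactly $k_h+e$ walks of color $h$, all from $(a_h,0)$ to $(a'_h,p)$. The idle ones among them pay for the empty paths added by the algorithm. Since $ce\le\delta k$ and $2ns_H\le\zeta\lambda/2$, the price of the output is at most
$$w(G)+\lambda ce+2ns_H\le(1+\zeta)L+43\delta\lambda k+\zeta\lambda/2\le(1+\zeta)L+\zeta\lambda k.$$

There are $(2n)^{O(H)}$ boxes. Also $P=O(H^{2d})$ and $K=O(\beta+H^{2d+3})$, which gives the running time. ∎

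## 4. CAPACITATED SCHEME

The reduction of CVRPTW to the Fleet Problem has three stages.

(i) We pass to instances with $q^{O(1)}$ customers, all at comparable distances from the depots, whose windows lie within short blocks.

(ii) We cut the routes of a near-optimal solution into short, lightly loaded legs. After relinking, the legs follow a constant number of itineraries in space and time.

(iii) We enumerate the itineraries and their total loads, apply Theorem 1, and balance the loads within each itinerary.

Assume that $1/\varepsilon\ge2$ is an integer. The constants hidden in $O(\varepsilon)$ are absolute.

### 4.1 Preprocessing

An instance is *$\Lambda$-bounded* if, after scaling, $1\le r(x)\le\Lambda$ for all customers and $X$ has diameter at most $\Lambda$. In such an instance $D\le3\Lambda$.

**Lemma 4.** Consider CVRPTW1, or CVRPTW2 with fixed $q$ or fixed $m$. There is a constant $\Lambda$ for which one can list, in polynomial time, partitions of $X$ into $\Lambda$-bounded instances. For one of these partitions, the optima of the parts sum to at most $(1+O(\varepsilon))\mathrm{OPT}$.

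*Proof.* In each case we give a random partition with polynomially many outcomes and bound the expected cost.

Let $0<\xi\le1$, and let $u$ be uniform in $[0,1)$. Classify the customers by $\lfloor\xi\log r(x)+u\rfloor$. Divide each class by a random $(CR/\xi)$-partition, where $R$ is the largest value of $r$ in the class. Use the same relative radius in all classes, so that there are $O(n^3)$ outcomes. The parts are $(2^{1/\xi}C/\xi)$-bounded. By Lemma 1 and the inequality $\ln(1+z)\le z$,
$$\Pr[x,x'\text{ are separated}]\le\frac{3\xi\,w(x,x')}{\min\{r(x),r(x')\}}. \tag{6}$$

*CVRPTW1.* Take $\xi=\varepsilon$, and break the optimal routes at every edge $xx'$ whose customers are separated. A break costs $r(x)+r(x')-w(x,x')\le2\min\{r(x),r(x')\}$. By (6), the expected increase is at most $6\varepsilon\,\mathrm{OPT}$.

*CVRPTW2 with fixed $q$.* Take $\xi=\varepsilon^2/q^2$, and consider an optimal route of cost $\omega$. Serve its customers with $r(x)\le\varepsilon\omega/q$ individually, at total cost at most $2\varepsilon\omega$. By (6), the others fail to lie in one part with probability at most $3\varepsilon/q$. In that event, serve them individually too. This costs at most $q\omega$, because $2r(x)\le\omega$ for each of them.

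*CVRPTW2 with fixed $m$.* Here we use a different partition. For each depot $y$, draw an independent uniform $u_y\in[0,1)$. Give each point $v$ the $y$-label $\lfloor(\varepsilon/m)\log w(v,y)+u_y\rfloor$, which is $-\infty$ at distance zero. Group the customers by their vectors of labels. The parts are $2^{m/\varepsilon+1}$-bounded, and there are at most $(n+1)^m$ outcomes.

Process the depots $y$ in turn. In each current route, replace every edge $vv'$ whose $y$-labels differ by the edges $vy$ and $yv'$. This includes the edges at the route's own depot. A replacement costs at most $2\min\{w(v,y),w(v',y)\}$, so its expected cost is at most $3(\varepsilon/m)w(v,v')$.

A modified route falls into loops at $y$. Read the loop that contains its own depot as a route from that depot, skipping $y$, and read the other loops as routes from $y$. Each new route serves a subsequence of the old one, all with the same $y$-label. The total expected factor is $(1+3\varepsilon/m)^m=1+O(\varepsilon)$. ∎

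From now on the instance is $\Lambda$-bounded, and a *constant* depends only on $\varepsilon$, $d$, and $\Lambda$.

**Lemma 5.** There is a constant $c_0$ such that, if $n\ge c_0q^{d+1}$, a $(1+2\varepsilon)$-approximate solution can be found in polynomial time.

*Proof.* A route costs at least $2r(x)$ for each of its customers $x$. Hence $\mathrm{OPT}\ge(2/q)\sum_xr(x)\ge2n/q$.

Using an $(\varepsilon/(2q))$-net, divide $X$ into at most $\Gamma=(8q\Lambda/\varepsilon)^d$ groups of diameter at most $\varepsilon/q$. Divide each group into sets of $q$ customers and at most one smaller set. Each set $A$ can be served in order of opening times by one closed route of cost at most
$$2\min_{x\in A}r(x)+(q+1)\varepsilon/q\le2(1+\varepsilon)\min_{x\in A}r(x).$$
The full sets cost at most $(1+\varepsilon)\mathrm{OPT}$ in total. The others cost at most $3\Lambda\Gamma$, which is at most $2\varepsilon n/q$ for a suitable $c_0$. ∎

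We may thus assume $p\le n<c_0q^{d+1}$. Put $\beta=b/\varepsilon$. For $u\in\{0,\dots,\beta-1\}$, call the slots congruent to $u$ modulo $\beta$ *dividers*. Shrink each window that contains a divider to that single slot. Take as blocks the individual dividers and the maximal runs of other slots. Every window now lies in one block.

**Lemma 6.** For some $u$, shrinking increases the optimum by a factor of at most $1+4\varepsilon$.

*Proof.* Fix an optimal route with its slots, and a divider $t$. The customers served in slots in $(t-b,t+b)$ form a contiguous stretch of the route, say of length $\ell_t$. It includes all customers of the route whose windows contain $t$. Stretches of different dividers are disjoint.

Insert a round trip along the whole stretch after its last customer with slot at most $t$, or before its first customer if there is none. Serve on this trip, in slot $t$, all customers whose windows contain $t$. This costs at most $2\ell_t$. Each edge contributes to $\ell_t$ for at most $2b$ slots $t$. Averaging over $u$ gives a relative increase of at most $4b/\beta=4\varepsilon$. ∎

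The algorithm tries all $u$. Fix a good one and an optimal solution of the modified instance. Traverse each route, and start a new route whenever the next edge would bring the inner length above $\Lambda/\varepsilon$. Cutting a route $j\ge1$ times costs at most $3\Lambda(j+1)\le6\Lambda j$, so the total cost grows by a factor of at most $1+6\varepsilon$.

Let $S$ be the resulting solution, with a fixed slot for each customer. Let $\omega$ be its cost and $N$ its number of routes. Then $\omega\ge2N$ and $n\le qN$. Put
$$J=\lceil4\Lambda/\varepsilon^3\rceil,\qquad M=\lceil\Lambda J/\varepsilon\rceil,\qquad\lambda=4\Lambda J,\qquad\zeta=\frac{\varepsilon}{\lambda J},$$
and let $N_0$ be a sufficiently large constant.

### 4.2 Few routes

Suppose that $N\le N_0$. Make each route of $S$ a color $h$. Its terminals are the first and last customers of the route, $k_h=1$, $T_h=T$, and $n_h\le q$ is the load of the route. These data have polynomially many possible values, and the algorithm tries them all.

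Every nonempty path of a fleet gives a feasible route, at additional cost at most $D(a_h,a'_h)\le\lambda$. The resulting solution costs at most the price of the fleet plus $\sum_hD(a_h,a'_h)$. For the correct data, Theorem 1 bounds this by
$$(1+\zeta)\omega+\zeta\lambda N\le(1+O(\varepsilon))\omega.$$

### 4.3 Many routes

Suppose that $N>N_0$. Since $N\le n<c_0q^{d+1}$, a large enough $N_0$ ensures $\varepsilon^2q\ge1$.

*Legs.* Cut each route greedily into *legs* with at most $\lfloor\varepsilon^2q\rfloor$ customers and inner length at most $\varepsilon^2$. A route has $l\le2/\varepsilon^2+\Lambda/\varepsilon^3+1\le J$ legs.

Fix an $(\varepsilon/J)$-net of $X$, and call its constantly many points *anchors*. Let $a_{j-1}$ be an anchor nearest to the first customer of leg $j$. Let $a_l$ be an anchor nearest to the last customer of the route. Regard leg $j$ as a path from $a_{j-1}$ to $a_j$. Its customers lie within $2\varepsilon^2$ of $a_{j-1}$. The lengths of these paths, together with $D(a_0,a_l)$, exceed the cost of the route by at most $2(l+1)\varepsilon/J\le4\varepsilon$.

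The *type* of a route lists its anchors and the loads of its legs, each rounded up to a multiple of $\varepsilon q/J$. There are constantly many types. The rounded loads of a type sum to at most $(1+\varepsilon)q$.

*Relinking.* Consider a type with $N'\ge1$ routes of $l$ legs, and put $f=\lceil N'/M\rceil$. For each $j<l$ separately, rank these routes by the slot of the last customer of leg $j$. For $i\le N'-f$, link leg $j$ of the route of rank $i$ to leg $j+1$ of the route of rank $i+f$.

The *deadline* of this link is the slot of rank $f\lceil i/f\rceil$, which lies between ranks $i$ and $i+f$. The first linked leg therefore uses only slots up to the deadline, and the second uses only slots from the deadline on. For each $j$ there are at most $M$ different deadlines.

The links arrange the legs into *chains*, each of load at most $(1+\varepsilon)q$. Define the cost of a chain as the length of its legs plus the value of $D$ at its first and last anchors. At most $N'$ chains of the type have all $l$ legs, and at most $2Jf$ have fewer. Relinking the type thus costs at most $6\Lambda Jf\le6\varepsilon N'+6\Lambda J$. For large $N_0$, the total cost $\omega'$ of all chains satisfies
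$$\omega'\le\omega+11\varepsilon N. \tag{7}$$

*Bundles.* Group the chains into *bundles* according to their type, their first and last leg indices, and their deadlines. There are at most $J^2M^J$ bundles per type. After its legs are renumbered, a bundle $g$ is described by:

- its number $k_g$ of chains;
- anchors $a_0,\dots,a_l$, with $l\le J$;
- slots $1=\varphi_0\le\varphi_1\le\dots\le\varphi_l=p$, the inner ones being its deadlines;
- the total loads $n_{g1},\dots,n_{gl}$ of its legs in positions $1,\dots,l$.

These loads satisfy
$$n_{gj}\le\varepsilon^2qk_g,\qquad\sum_jn_{gj}\le(1+\varepsilon)qk_g. \tag{8}$$
The algorithm enumerates the polynomially many lists of such descriptions.

Each list defines a Fleet Problem with constantly many colors $h=(g,j)$. Color $h$ has terminals $a_{j-1},a_j$ and numbers $k_h=k_g$ and $n_h=n_{gj}$. We set $T_h(x)=T(x)\cap[\varphi_{j-1},\varphi_j]$ if $w(x,a_{j-1})\le2\varepsilon^2$, and $T_h(x)=\emptyset$ otherwise.

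Write $D_g=D(a_0,a_l)$. For the correct list, the legs form a fleet with exactly $k\le JN$ paths and length
$$L=\omega'-\sum_gk_gD_g. \tag{9}$$

**Lemma 7.** For any list satisfying (8), a fleet can be converted into a feasible solution in polynomial time. For the correct list, a fleet of price $\pi$ gives a solution of cost at most
$$\pi+\sum_gk_gD_g+4\varepsilon\omega'+9\varepsilon N.$$

*Proof.* Let $e_g$ be the total number of excess paths in the colors of bundle $g$, and put $k_g^*=\lceil(1+4\varepsilon)k_g\rceil+e_g$.

Cut each path of color $(g,j)$ greedily into paths from $a_{j-1}$ to $a_j$ with at most $\lfloor\varepsilon q\rfloor$ customers each. This takes at most $2n_{gj}/(\varepsilon q)\le2\varepsilon k_g$ cuts in that color. Each cut adds length at most $w(a_{j-1},a_j)+4\varepsilon^2$. Over all colors, the terms $4\varepsilon^2$ sum to at most $8\varepsilon n/q\le8\varepsilon N$. Add empty paths until every color of $g$ has exactly $k^*_g$ paths.

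Take $k_g^*$ vehicles. For $j=1,\dots,l$, give each vehicle one path of color $(g,j)$, matching heavier paths to less loaded vehicles. If loads $x\le y$ receive additions $u\ge v$, their new difference is at most $\max\{y-x,\,u-v\}$ in absolute value. Hence any two loads always differ by at most $\varepsilon q$.

By (8), the final average load is at most $(1+\varepsilon)q/(1+4\varepsilon)\le(1-\varepsilon)q$. No load therefore exceeds $q$. The slots $\varphi_j$ ensure that each vehicle's concatenated paths respect the windows. Connecting the ends to depots and skipping the anchors gives feasible routes.

For the cost, put $\sigma_g=D_g+\sum_jw(a_{j-1},a_j)$. The solution costs at most the length of the fleet plus
$$8\varepsilon N+\sum_g\big(k_gD_g+(4\varepsilon k_g+1+e_g)\sigma_g\big).$$
For the correct list, $\sigma_g$ is at most the cost of any chain of $g$, so $\sum_gk_g\sigma_g\le\omega'$. Also $\sigma_g\le\lambda$, so the price covers the terms $e_g\sigma_g$. Finally, $\sum_g\sigma_g$ is bounded by a constant, which is at most $\varepsilon N$ for large $N_0$. ∎

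Theorem 1 supplies a fleet of price $\pi\le(1+\varepsilon)L+\varepsilon N$. By Lemma 7, (7), (9), and $N\le\omega/2$, the resulting solution costs at most $(1+O(\varepsilon))\omega$.

The complete algorithm tries every partition from Lemma 4. It treats large parts by Lemma 5. On the other parts it runs the enumeration of Section 4.2 and, if $\varepsilon^2q\ge1$, that of Section 4.3, and keeps the cheapest feasible result. These parts have $O(q^{d+1})$ customers, so the enumerations contribute only a factor $b(2q)^{O(1)}$ to the time of Theorem 1. Rescaling $\varepsilon$ completes the proof of our main result.

**Theorem 2.** Fix $\varepsilon>0$ and $d\ge1$. Consider instances of doubling dimension at most $d$ whose windows have at most $b$ slots each. For CVRPTW1, a $(1+\varepsilon)$-approximate solution can be found deterministically in time
$$(n+m)^{O(1)}\,2^{O(b\log^{6d+4}(2q))}$$
for any number of slots. The same holds for CVRPTW2 when $m$ or $q$ is fixed, with hidden constants that also depend on the fixed parameter.

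In particular, CVRPTW1 with disjoint windows has a QPTAS in every Euclidean space of fixed dimension, with no restriction on $p$, $q$, or $m$. The scheme remains quasi-polynomial for $b=\log^{O(1)}n$. For fixed $b$, it is a PTAS whenever $\log q=O(\log^{1/(6d+4)}n)$, again for all $p$ and $m$. The exponent $1/(6d+4)$ does not depend on $\varepsilon$.

## 5. LOWER BOUND FOR OVERLAPPING WINDOWS

The reduction forces one vehicle to sweep back and forth across a grid of customers, where a sweep is cheap only if it serves about one row per column. The underlying combinatorial problem is broadcast scheduling with deadlines, whose NP-completeness is due to Chang et al. (2011). We need a version with a gap, which we derive directly.

*Formulas.* For some $0<\gamma<1$, it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least $\gamma E$ clauses. Here $E$ is the number of literal occurrences, clauses have at most three literals, and each variable occurs a bounded number of times. Moreover, a 3SAT instance of size $v$ reduces in polynomial time to such a formula with $E\le v\log^{O(1)}v$ (Papadimitriou and Yannakakis, 1991; Dinur, 2007).

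Replace the occurrences of each variable by fresh variables joined in a cycle of implications. Since occurrences are bounded, this changes $E$ and $\gamma$ only by constant factors. Each variable now has two occurrences $o_1,o_2$ of one sign and one occurrence $o_3$ of the other.

*Schedules.* Create $2E$ consecutive *rounds*, grouped into *gadgets*. First comes a gadget of three rounds for each variable. Then comes a gadget for each clause, with as many rounds as the clause has literals. Every occurrence has three *requests*, each an interval of rounds.

(i) Within its variable gadget, $o_1$ requests rounds $\{1,2\}$, $o_2$ requests $\{2,3\}$, and $o_3$ requests $\{1,2,3\}$.

(ii) Each occurrence requests the whole gadget of its clause.

(iii) Each occurrence has a *long* request. It starts in round 2 of the variable gadget for $o_1$, and in round 3 for $o_2$ and $o_3$. It ends one round before the last round of the clause gadget.

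A *schedule* assigns a set $A_j$ of occurrences to each round $j$, so that every request of an occurrence $o$ contains a round $j$ with $o\in A_j$. Its *excess* is $\sum_j\max\{0,|A_j|-1\}$.

**Lemma 8.** A satisfiable formula has a schedule with one occurrence per round. Conversely, a schedule of excess $\Delta$ gives an assignment that violates at most $4\Delta$ clauses.

*Proof.* Given a satisfying assignment, use the order $o_1,o_2,o_3$ in a variable gadget if $o_3$ is true, and $o_3,o_1,o_2$ otherwise. This meets the long requests of all true occurrences. In each clause gadget, put a true occurrence last. This meets the remaining requests.

For the converse, each gadget must schedule all its own occurrences, and it has as many of these as it has rounds. The number of foreign occurrences scheduled in it is therefore at most its excess. A gadget without excess schedules a permutation of its own occurrences.

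Call an occurrence *spoiled* if one of its two gadgets has positive excess, or if it is scheduled in any other gadget. At most $3\Delta+\Delta$ occurrences are spoiled.

Make $o_3$ true exactly when it is scheduled in round 3 of its variable gadget. If that gadget has no excess, this event forces the order $o_1,o_2,o_3$. Thus any occurrence that meets its long request in such a gadget is true. In a clause without spoiled occurrences, the occurrence scheduled last must meet its long request in its variable gadget. The clause is therefore satisfied. ∎

*The planar instance.* Put $G=\lceil32E/\gamma\rceil$ and $R=2E(G+1+2E)$, so that $R\le4EG$. Number the occurrences $1,\dots,E$.

For each request $[j,j']$ of an occurrence $o$ and each $x\in\{1,\dots,G\}$, place a customer at $(x,o)$ with window $\{2j,\dots,2j'\}$. For each odd slot $1,3,\dots,4E+1$, place a *marker* customer whose window is that slot. The markers lie alternately at $(0,0)$ and $(G+1,0)$, beginning and ending at $(0,0)$. The depot is at $(-R,0)$, and $q=n$. We have $n=O(E^2)$ and $b\le4E$.

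If the formula is satisfiable, one route can sweep, between consecutive markers, the row scheduled in the corresponding round. Each sweep has length at most $G+1+2E$. Hence $\mathrm{OPT}\le3R$.

Suppose instead that every assignment violates at least $\gamma E$ clauses. Two or more routes cost at least $4R$, so consider a single route. The markers divide it into $2E$ passes, and a customer with request $[j,j']$ is served in one of the passes $j,\dots,j'$. In each column, the sets of rows served by the passes thus form a schedule. By Lemma 8, its excess is at least $\gamma E/4$.

Consider a pass from left to right; the other direction is symmetric. An edge that reaches a new point in a column already visited during the pass has length at least 1. It does not increase the largest abscissa reached in the pass, so the other edges of the pass have total length at least $G+1$. Summing over the passes, the route costs at least
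$$2R+2E(G+1)+\frac{\gamma EG}{4}=3R-4E^2+\frac{\gamma EG}{4}\ge3R+\frac{\gamma EG}{8}\ge3R\Big(1+\frac{\gamma}{96}\Big).$$

Under ETH, 3SAT instances of size $v$ cannot be decided in time $2^{o(v)}$ (Impagliazzo et al., 2001). Since $b\le v\log^{O(1)}v$ and $n=v^{O(1)}$, taking $\varepsilon_0=\gamma/100$ gives the following theorem.

**Theorem 3.** There is $\varepsilon_0>0$ such that CVRPTW with arbitrary overlapping windows is NP-hard to approximate within $1+\varepsilon_0$, even in the Euclidean plane with one depot and $q=n$. Under ETH, this ratio cannot be achieved in time $2^{b^{1-\xi}\log^{O(1)}n}$ for any $\xi>0$.

## 6. CONCLUSION

In metrics of fixed doubling dimension, CVRPTW1 with disjoint windows has an approximation scheme whose running time depends only polynomially on the numbers of customers, windows, and depots, and quasi-polynomially on the capacity. Overlap is the expensive parameter: the exponent grows linearly with $b$, and under ETH this is nearly optimal.

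Two limitations remain. For unrestricted $q$ the scheme is only quasi-polynomial; a polynomial scheme would include a PTAS for the ordinary CVRP with arbitrary capacity. Also, the scheme does not cover CVRPTW2 when both $m$ and $q$ are unbounded. That restriction enters only through Lemma 4.
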